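# Training Continuous-Time Latent Language Models at Polynomial Cost in the Horizon, with the Optimal Dimension Exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous-time latent language model (CT-LLM) emits tokens from a hidden state that follows a neural ODE. The existing convergence guarantee for training it requires a number of solver steps exponential in the sequence length $T$. We make the cost polynomial, without assuming that the dynamics are stable. With regularity constants fixed, our algorithm finds an $\epsilon$-stationary point of the exact continuous-time objective using $\mathcal O(T^4m^{4/3}\epsilon^{-14/3})$ evaluations of the vector field. Here $m$ is at most the number of parameters $p$. Under an additional smoothness condition it is also $\mathcal O(dT^2/\epsilon^2)$, where $d$ is the latent dimension. We then show that the exponent $4/3$ is optimal: at inverse polylogarithmic accuracy, every algorithm needs $\tilde\Omega(\min\{p,d,e^{cT}\}^{4/3})$ evaluations, even if each returns exact Jacobians.

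## 1. Introduction

Language models fine-tuned by reinforcement learning generate thousands of tokens per response, so a training guarantee is informative only if it scales well with the horizon. Jia (2026) introduced the CT-LLM, whose state evolves between tokens by a neural ODE. The main theorem of that paper (its Theorem 4.2) states that alternating policy-gradient and adjoint updates drive the squared gradient norm to $\tilde{\mathcal O}(1/\sqrt K)$ in $K$ iterations.

That theorem has a large solver cost. At gradient norm $\epsilon$, with comparable learning rates, it asks for $N\gtrsim T\tilde C/\epsilon$ Euler steps per token. The constant $\tilde C$ is of order $e^{2L_bT}$, where $L_b$ is the Lipschitz constant of the vector field (Eqs. (29), (40) and (49) there). The total is $e^{\Omega(T)}\epsilon^{-5}$ evaluations. The adjoint update also omits the effect of the dynamics on token probabilities, so the theorem needs a correction (Proposition 4.1).

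We start from the fact that a bounded adjoint controls the numerical error in the *return*, even after the numerical trajectory has left the true one. We therefore compare returns instead of propagating derivatives. Local Jacobians serve only to select the directions in which returns are compared.

Our contributions are:

- **Polynomial cost in the horizon.** We obtain the $1/\sqrt K$ rate with no exponential constant and no step condition involving the unknown gradient (Theorem 4.3). A polynomial bound holds even under a subset of Jia's assumptions, given bounded rewards (Theorem 4.4).
- **Independence of the number of parameters.** The exact gradient lies close to a small subspace that can be computed from inaccurate trajectories (Lemma A.4).
- **A lower bound with the same dimension exponent.** No dimension-free guarantee can be subexponential in $T$, and the exponent $4/3$ cannot be lowered in a guarantee polynomial in $T$ and $1/\epsilon$ (Theorem 4.5).

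## 2. Related Work

**Gradients through long dynamics.** The adjoint method for neural ODEs is due to Chen et al. (2018). Horizon-uniform analyses of recurrent training typically assume contraction (Miller & Hardt, 2019). Metz et al. (2021) explain why black-box estimators can beat backpropagation in chaotic systems. Shu et al. (2026) report simulations in which rounding changes the gradient direction while barely moving the objective. Bi & Chia (2026) test neural ODE gradients against finite differences. We know of no earlier bound that is polynomial in $T$ and free of $p$ in our setting, and no earlier matching lower bound.

**Stochastic and zeroth-order optimization.** Variance-reduced policy gradient needs $\mathcal O(\epsilon^{-3})$ trajectories (Paczolay et al., 2024). That result assumes exact scores and mean-square smoothness, and does not count the cost of solving an ODE. Our estimator combines known tools: spherical finite differences (Flaxman et al., 2005; Shamir, 2017), a randomized Runge–Kutta step (Kruse & Wu, 2017), and randomized debiasing (Rhee & Glynn, 2015). Searching in an informed subspace also has precedents (Maheswaranathan et al., 2019; Yang et al., 2026). The new step is a proof that such a subspace captures the gradient of an ODE that cannot be tracked numerically.

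## 3. Formulation and Preliminaries

**Latent dynamics.** Let $w=(\theta,\phi)\in\mathbb R^p$ and let the vocabulary be finite. Starting from $X_0\sim\mu$ in $\mathbb R^d$, for $t=0,\dots,T-1$,
$$a_t\sim\pi_\theta(\cdot\mid X_t),\qquad \dot X_s=b_\phi(s,X_s,a_t),\quad s\in(t,t+1].$$
Write $X_{t+1}=\Phi_t^\phi(X_t,a_t)$ for the exact flow. A prompt encoded by the same ODE is covered by treating its tokens as forced actions with zero reward and counting them in $T$.

**Performance metric.** For a fixed token string $a$, run the exact flow from $X_t=X$ and set
$$R_t^w(X;a)=\sum_{j=t}^{T-1}r_j(X_j,a_j),\qquad \ell_t^w(X;a)=\sum_{j=t}^{T-1}\log\pi_\theta(a_j\mid X_j).$$
Discounting corresponds to $r_j=\gamma^jr$. The value function and the objective are
$$V_t^w(X)=\sum_{a_t,\dots,a_{T-1}}e^{\ell_t^w(X;a)}R_t^w(X;a),\qquad J(w)=\mathbb E\,V_0^w(X_0),$$
with $R_T=\ell_T=V_T=0$.

**Cost.** A *query* returns $b$ and its first derivatives at one chosen point $(\phi,s,X,a)$. In our algorithms, the numbers of policy and reward evaluations are at most the number of queries. Unmarked matrix norms are operator norms.

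## 4. RL for Long-Horizon Latent Dynamics

### 4.1. Gradient Estimation

**The missing term.** The adjoint in Algorithm 2 of Jia (2026) is driven by $\partial r/\partial X$ alone.

**Proposition 4.1.** *There is an instance satisfying Assumption 4.1 of Jia (2026) on which that algorithm has $\|\nabla J\|=\gamma/4$ at every iterate, for every $N$.*

*Proof.* Take $T=2$, $d=1$, $X_0=0$, $b_\phi=\sin\phi$, tokens $\{0,1\}$, $\pi(1\mid X)=\frac12+\frac14\sin X$ and $r(X,a)=a$. Then $J=\frac12+\gamma(\frac12+\frac14\sin\sin\phi)$, and all the required bounds hold. The score in $\theta$ and the adjoint both vanish, so the algorithm never leaves $\phi=0$. ∎

**Unbiased returns.** An *Euler rollout* uses Euler steps in place of $\Phi$ and samples tokens from the policy at the numerical states. Generate one at $w$ with $N$ steps per token. Let $a$ be its token string and $\ell^\circ$ the sum of its token log-probabilities. Then
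$$f(w')=R_0^{w'}(X_0;a)\exp\big(\ell_0^{w'}(X_0;a)-\ell^\circ\big)$$
satisfies $\mathbb Ef(w')=J(w')$ for every $w'$.

Let $f_j(w')$ be the same expression with the flow replaced by $2^jN$ randomized midpoint steps per token. Such a step, of size $h$, is
$$x\mapsto x+h\,b\big(s+Uh,\;x+Uh\,b(s,x)\big),\qquad U\sim\mathrm{Unif}[0,1],\tag{1}$$
with a fresh $U$ each time. Draw $j\ge1$ with probability $3\cdot4^{-j}$ and put
$$\tilde f(w')=f_0(w')+\tfrac{4^j}{3}\big(f_j(w')-f_{j-1}(w')\big).\tag{2}$$

### 4.2. Optimization Algorithm

**Training procedure.** The parameters $m,\rho,N,N'$ are fixed in (3) and (4) below. All draws use fresh randomness.

> **Algorithm 1: Search subspace at $w$**
>
> If $m=p$, return $\mathbb R^p$. Otherwise return the span of $m$ independent vectors $z$, each generated as follows.
> 1. Generate an Euler rollout $(\hat X_t,a_t)$ with $N'$ steps per token.
> 2. Choose one of its $TN'$ steps uniformly. Let $(s,x)$ be its starting point and $t$ its token index.
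> 3. Draw $(\xi_0,\xi)\sim\mathcal N(0,\mathrm{Id}_{1+d})$ and set $z=\big(\xi_0\nabla_\theta\log\pi_\theta(a_t\mid\hat X_t),\ \partial_\phi b_\phi(s,x,a_t)^\top\xi\big)$.

> **Algorithm 2: Joint training**
>
> For $k=0,\dots,K-1$:
> 1. Obtain a subspace $S$ from Algorithm 1 at $w_k$.
> 2. Generate $n$ Euler rollouts at $w_k$ with $N$ steps per token.
> 3. For each rollout, draw $m$ directions $u$ uniformly from the unit sphere of $S$. For each direction form $\frac{\dim S}{2\rho}\big(\tilde f(w_k+\rho u)-\tilde f(w_k-\rho u)\big)u$.
> 4. Let $g_k$ be the average of these $nm$ vectors (zero if $S=\{0\}$). Set $w_{k+1}=w_k+\eta g_k$.

**Convergence analysis.**

**Assumption 4.2.** There are constants $B,G,L\ge1$ such that:

- **(A1) Boundedness:** $\|b\|\le B$ and $\sum_t\sup|r_t|\le1$.
- **(A2) Lipschitzness:** $b$ is $B$-Lipschitz in $X$, in $\phi$, and in $s$ on each token interval. Also $\|\nabla_\theta\log\pi_\theta\|\le B$.
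- **(A3) Bounded adjoints:** every $R_t^w(\cdot\,;a)$ and $\ell_t^w(\cdot\,;a)$ is $G$-Lipschitz.
- **(A4) Smoothness:** $\nabla J$ is $L$-Lipschitz.

One further condition is optional and serves only to remove the dependence on $p$:

- **(A5)** $\partial_\phi b$ is $B$-Lipschitz in $\phi$, and $\nabla_\theta\log\pi_\theta$ is $B$-Lipschitz in $\theta$.

The conditions on $b$ in (A1)–(A2), the bound on the reward adjoint, and (A4) come from Jia (2026). We drop that paper's variance bounds and its Lipschitz conditions on the derivatives of $b$. In their place we bound the rewards, the score, and the adjoint of the log-likelihood, which is the term missed in Proposition 4.1. Nearby trajectories may still separate exponentially fast.

Fix $\epsilon\in(0,1]$. Put $\Lambda=GT$, $\bar L=L+\Lambda$ and $d_*=\max\{1,\sup\|\partial_\phi b\|_F^2/B^2\}$, so that $d_*\le d$. Set
$$m=\min\{p,\lceil d_*\Lambda^2/\epsilon^2\rceil\}\ \text{ under (A5)},\qquad m=p\ \text{ otherwise},\tag{3}$$
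$$\rho=\epsilon/\bar L,\qquad N=\lceil\bar L\,m^{1/3}\epsilon^{-2/3}\rceil,\qquad N'=\lceil\Lambda\bar L/\epsilon^2\rceil.\tag{4}$$
In the upper bounds, $C$ denotes a constant that depends only on $B$.

**Theorem 4.3 (Convergence at Polynomial Cost).** *Assume (A1)–(A4). For any $K,n\ge1$, Algorithm 2 with $\eta=\min\{1/L,\ \Lambda^{-1}\sqrt{n/(LK)}\}$ satisfies*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla J(w_k)\|^2\le C\Big(\frac LK+\Lambda\sqrt{\frac{L}{nK}}+\epsilon^2\Big).$$
*For $K=\lceil L/\epsilon^2\rceil$ and $n=\lceil\Lambda^2/\epsilon^2\rceil$, the right side is at most $C\epsilon^2$, and the expected number of queries is at most*
$$C\,T\Lambda^2L\bar L\;m^{4/3}\epsilon^{-14/3}.$$

*Proof.* See Appendix A.1. ∎

Taking $n=1$ and $\epsilon=K^{-1/4}$ gives the $1/\sqrt K$ rate with a dimension-free constant. For fixed $B,G,L$, the total cost is $\mathcal O(T^4m^{4/3}\epsilon^{-14/3})$, against $e^{\Omega(T)}\epsilon^{-5}$ before. It remains polynomial when $G$ and $L$ grow polynomially in $T$. If (A5) holds and $\partial_\phi b$ is bounded by $B$ in Frobenius norm, then $d_*=1$ and the cost involves no dimension at all.

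The pathwise condition (A3) is not needed for polynomial cost.

**Theorem 4.4 (Lipschitz Value Functions Suffice).** *Assume (A1) and (A4), that $b$ is $B$-Lipschitz in $s$ and $X$ on each token interval, and that every $V_t^w$ is $G$-Lipschitz. Then an algorithm attains $\mathbb E\|\nabla J(\hat w)\|^2\le C\epsilon^2$ with $C\,T\Lambda L\bar L^3p^{5/2}\epsilon^{-8}$ queries. If (A2) and (A5) also hold, $p$ can be replaced by $m$.*

*Proof.* See Appendix A.2. ∎

Apart from bounded rewards, every hypothesis of the first assertion appears in Jia's Assumption 4.1.

### 4.3. Optimality of the Dimension Exponent

For a finite program, a gradient costs a constant number of function evaluations (Baur & Strassen, 1983). One might therefore hope to remove $m$ from Theorem 4.3. This is impossible.

**Theorem 4.5 (Lower Bound).** *There are absolute constants $c,C>0$ such that the following holds for $p\ge C$, $T\ge C\log p$ and $d\ge Cp\log^2p$. Consider any randomized algorithm that knows $\mu$, $\pi$ and the rewards, and makes at most $cp^{4/3}/\log p$ queries. On some instance, its output satisfies*
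$$\mathbb P\big(\|\nabla J(\hat w)\|\ge c/\log^2p\big)\ge3/4.$$
*The instance has a one-token vocabulary and a deterministic initial state. It satisfies (A1)–(A5) with $B,G,L\le C$. Moreover, $\partial_Xb$ and $\partial_\phi b$ are $C$-Lipschitz in $(s,X,\phi)$ on each token interval.*

*Proof.* See Appendix A.3. ∎

Padding with unused coordinates gives the bound $\tilde\Omega(\min\{p,d,e^{cT}\}^{4/3})$ in general. Markov's inequality extends it to expected cost. The instances meet every bound in Jia's assumption as well, so a dimension-free guarantee under that assumption must be exponential in $T$.

When $T$ is a large constant multiple of $\log\min\{p,d\}$, Theorems 4.3 and 4.5 show that the minimax cost at this accuracy is $\tilde\Theta(\min\{p,d\}^{4/3})$. For longer horizons the two bounds differ by a polynomial in $T$.

## 5. Conclusion

A CT-LLM with bounded adjoints can be trained to stationarity at cost polynomial in the horizon, even when its dynamics are unstable. The price is a dimension factor with exponent exactly $4/3$. We do not claim that our exponents of $T$ and $\epsilon$ are optimal, or that the method is faster than backpropagation in practice.

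# A. Proofs

## A.1. Proof of Theorem 4.3

The first lemma is standard (cf. Kruse & Wu, 2017). We include its proof to show that no dimension enters.

**Lemma A.1 (One Token Interval).** *From any starting state, $N$ Euler steps or $N$ steps of (1) have error at most $C/N$. The error of (1) also has $L^2$ norm at most $CN^{-3/2}$.*

*Proof.* Let $h=1/N$, let $y$ be the exact solution, and put $y_j=y(s_j)$. Write step $j$ as $x\mapsto x+h\Gamma_j(x)$, where $\Gamma_j$ is $C$-Lipschitz. Since $\dot y$ is $C$-Lipschitz, $\Gamma_j(y_j)=\dot y(s_j+U_jh)+O(h^2)$.

The local errors $\lambda_j=y_j+h\Gamma_j(y_j)-y_{j+1}$ are independent, with $\|\lambda_j\|\le Ch^2$ and $\|\mathbb E\lambda_j\|\le Ch^3$. Their partial sums are thus at most $Ch$ surely and $Ch^{3/2}$ in $L^2$. Apply the discrete Grönwall inequality, in each norm, to
$$\|x_j-y_j\|\le Ch\sum_{i<j}\|x_i-y_i\|+\Big\|\sum_{i<j}\lambda_i\Big\|.$$
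The sure bound covers Euler's method, which is the case $U_j=0$. ∎

The next lemma is the "Lady Windermere's fan" argument (Hairer et al., 1993), applied to returns.

**Lemma A.2 (Defects Add).** *Fix $w$ and $a$. For any sequence $\hat X_t$ with $\hat X_0=X_0$, put $\delta_t=\|\hat X_{t+1}-\Phi_t^\phi(\hat X_t,a_t)\|$. Then*
$$\Big|\sum_tr_t(\hat X_t,a_t)-R_0^w(X_0;a)\Big|\le G\sum_t\delta_t,$$
*and likewise for $\ell$. Moreover, $R_0^w$ and $\ell_0^w$ are $C\Lambda$-Lipschitz in $w$, and $V_t^w$ is $2G$-Lipschitz in $X$.*

*Proof.* We have
$$R_t(\hat X_t)-r_t(\hat X_t,a_t)-R_{t+1}(\hat X_{t+1})=R_{t+1}\big(\Phi_t(\hat X_t,a_t)\big)-R_{t+1}(\hat X_{t+1}).$$
Sum over $t$ and use (A3). The proof for $\ell$ is the same.

If $\hat X$ is the exact orbit for $\phi'$, Grönwall's inequality on one interval gives $\delta_t\le C\|\phi'-\phi\|$. Changing $\theta$ leaves $R_0$ fixed and changes $\ell_0$ by at most $BT\|\theta'-\theta\|$. Finally, along any line in $X$, the derivative of $V_t$ is almost everywhere bounded by $\sum_ae^{\ell_t}(G|R_t|+G)\le2G$. ∎

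**Lemma A.3 (Gradient Estimator).** *Condition on $w=w_k$ and $S$, and let $P$ be the orthogonal projector onto $S$. Then*
$$\|\mathbb Eg_k-P\nabla J(w)\|\le\epsilon,\qquad\mathbb E\|g_k-\mathbb Eg_k\|^2\le C\Lambda^2/n.$$

*Proof.* Fix a rollout and let $\|w'-w\|\le\rho$. Since $N\ge\Lambda$ and $\rho\le1/\Lambda$, Lemmas A.1 and A.2 bound the exponents in $f(w')$ and in every $f_j(w')$ by $C$. Hence $f$ is $C\Lambda$-Lipschitz on this ball, and
$$\|f_j(w')-f(w')\|_{L^2}\le C\Lambda(2^jN)^{-3/2}\le C\Lambda\,2^{-3j/2}\rho/\sqrt m.$$
The expectation of (2) therefore telescopes to $f(w')$. Since $\sum_j4^j8^{-j}<\infty$,
$$\mathbb E|\tilde f(w')-f(w')|^2\le C\Lambda^2\rho^2/m.\tag{5}$$

Let $m'=\dim S\le m$. We may assume $m'\ge1$. Let $\hat g$ be one vector from step 3 of Algorithm 2. By the divergence theorem, its mean given the rollout is the average gradient of $f|_{w+S}$ over the ball of radius $\rho$. This mean has norm at most $C\Lambda$. Averaging over rollouts replaces $f$ by $J$, so the bias relative to $P\nabla J(w)$ is at most $L\rho\le\epsilon$.

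The function $u\mapsto f(w+\rho u)-f(w-\rho u)$ is odd and $C\Lambda\rho$-Lipschitz. By the Poincaré inequality on the sphere, its second moment is at most $C\Lambda^2\rho^2/m'$ (trivially so if $m'=1$). With (5), this gives $\mathbb E\|\hat g\|^2\le Cm\Lambda^2$.

The average of $m$ conditionally independent copies thus has second moment at most $C\Lambda^2$. Averaging over $n$ independent rollouts finishes the proof. ∎

**Lemma A.4 (Inaccurate Rollouts Capture the Gradient).** *Assume (A1), (A2), (A4), (A5), and that every $V_t^w$ is $2G$-Lipschitz. Then Algorithm 1 satisfies $\mathbb E\,\mathrm{dist}(\nabla J(w),S)^2\le C\epsilon^2$.*

*Proof.* We may assume $m<p$. Write $z=W^\top(\xi_0,\xi)$, where
$$Wv=\big(\langle\nabla_\theta\log\pi_\theta(a_t\mid\hat X_t),v_\theta\rangle,\ \partial_\phi b_\phi(s,x,a_t)v_\phi\big).$$
Then $\|W\|_F^2\le2B^2d_*$. Put $\Sigma=\mathbb Ezz^\top=\mathbb EW^\top W$.

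**Step 1: Comparing exact values along a numerical rollout.** Let $\hat J$ be the expected return of the Euler rollout at $w$. For $w'=w+v$ with $\|v\|\le1$, define
$$Q_t'(X,a)=r_t(X,a)+V^{w'}_{t+1}\big(\Phi_t^{\phi'}(X,a)\big),$$
so that $|Q_t'|\le1$. Telescoping as in Kakade & Langford (2002) gives
$$J(w')-\hat J=\sum_t\mathbb E\Big[V_t^{w'}(\hat X_t)-Q_t'(\hat X_t,a_t)+V_{t+1}^{w'}\big(\Phi_t^{\phi'}(\hat X_t,a_t)\big)-V_{t+1}^{w'}(\hat X_{t+1})\Big].$$
Therefore
$$|J(w')-\hat J|\le\sum_t\mathbb E\Big[\|\pi_{\theta'}(\cdot\mid\hat X_t)-\pi_\theta(\cdot\mid\hat X_t)\|_1+2G\|\Phi_t^{\phi'}(\hat X_t,a_t)-\hat X_{t+1}\|\Big].\tag{6}$$
Expanding $\pi_{\theta'}/\pi_\theta$ bounds the first norm by $\mathbb E_{a_t}|\langle\nabla_\theta\log\pi_\theta,v_\theta\rangle|+C\|v\|^2$.

For the second norm, replace $\Phi_t^{\phi'}$ by its Euler approximation, and compare the two Euler recursions on this one interval. If $(s_i,x_i)$ are the grid points of the rollout, the norm is at most
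$$\frac C{N'}+\frac C{N'}\sum_i\|(b_{\phi'}-b_\phi)(s_i,x_i,a_t)\|\le\frac C{N'}+\frac C{N'}\sum_i\|\partial_\phi b_\phi(s_i,x_i,a_t)v_\phi\|+C\|v\|^2.$$
Since $\mathbb E\|Wv\|\le\|\Sigma^{1/2}v\|$, we obtain
$$|J(w+v)-\hat J|\le C\Lambda\big(\|\Sigma^{1/2}v\|+\|v\|^2+1/N'\big).$$

**Step 2: Duality.** Apply this bound at $v=0$ and at $\|v\|=\rho$, and use (A4). Since $\bar L\rho=\epsilon$ and $\Lambda/(N'\rho)\le\epsilon$, homogeneity gives
$$\langle\nabla J(w),v\rangle\le C\Lambda\|\Sigma^{1/2}v\|+C\epsilon\|v\|\qquad\text{for all }v.$$
The right side is the support function of the compact convex set $C\Lambda\Sigma^{1/2}\mathbb B+C\epsilon\mathbb B$, where $\mathbb B$ is the unit ball. Hence $\|\nabla J(w)-\Sigma^{1/2}y\|\le C\epsilon$ for some $y$ with $\|y\|\le C\Lambda$.

**Step 3: Sampling.** We use Maurey's method (Pisier, 1981). Let $\alpha=\langle(\Sigma^{1/2})^+y,z\rangle$, where $+$ denotes the pseudoinverse. Then $\mathbb E\alpha z=\Sigma^{1/2}y$ and $\mathbb E\alpha^2\le\|y\|^2$. Given $W$, the pair $(\alpha,z)$ is centered Gaussian, so
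$$\mathbb E[\alpha^2\|z\|^2\mid W]\le3\,\mathbb E[\alpha^2\mid W]\,\|W\|_F^2.$$
The vector $\frac1m\sum_j\alpha_jz_j$ lies in $S$. Its mean squared distance from $\Sigma^{1/2}y$ is at most $C\Lambda^2d_*/m\le C\epsilon^2$. ∎

*Proof of Theorem 4.3.* Let $\bar g_k=\mathbb E[g_k\mid w_k,S]$. Lemmas A.3 and A.4 give $\mathbb E\|\bar g_k-\nabla J(w_k)\|^2\le C\epsilon^2$. When $m=p$, Lemma A.3 alone suffices. For $\eta\le1/L$, smoothness yields
$$\mathbb EJ(w_{k+1})\ge\mathbb E\Big[J(w_k)+\frac\eta2\|\nabla J(w_k)\|^2-\frac\eta2\|\bar g_k-\nabla J(w_k)\|^2-\frac{L\eta^2}2\|g_k-\bar g_k\|^2\Big].\tag{7}$$
Summing and using $|J|\le1$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla J(w_k)\|^2\le\frac4{\eta K}+C\epsilon^2+\frac{CL\eta\Lambda^2}n.$$
Substituting $\eta$ proves the first claim.

One evaluation of (2) costs at most $CTN\sum_j2^j4^{-j}\le CTN$ queries in expectation. An iteration therefore costs at most $CTm(nN+N')$. For the stated $n$ we have $N'\le nN$. The total is at most $CKTmnN$, which is the claimed bound. ∎

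## A.2. Proof of Theorem 4.4

Choose $S$ by Algorithm 1, with $m=p$ for the first assertion. Let $g_k$ be the average of $n=\lceil m^2/(\rho\epsilon)^2\rceil$ independent vectors $\frac{m'}{2\rho}(\hat R_+-\hat R_-)u$. Here $m'=\dim S$, the direction $u$ is uniform on the sphere of $S$, and $\hat R_\pm$ are the returns of Euler rollouts at $w_k\pm\rho u$ with $N''=\lceil\Lambda\sqrt m/(\rho\epsilon)\rceil$ steps per token. The variance of $g_k$ is at most $\epsilon^2$.

Inequality (6) with $w'=w$ needs only the present hypotheses. It shows that each expected Euler return is within $C\Lambda/N''$ of $J$. Since $\mathbb E|\langle u,v\rangle|\le\|v\|/\sqrt{m'}$, this error adds at most $C\Lambda\sqrt m/(N''\rho)\le C\epsilon$ to the bias. Smoothing adds at most $L\rho\le\epsilon$, and Lemma A.4 controls the projection error when $m<p$.

Apply (7) with $\eta=1/L$ and $K=\lceil L/\epsilon^2\rceil$, and output a uniformly random iterate. The cost is at most $CKTnN''$, as claimed. ∎

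## A.3. Proof of Theorem 4.5

Notation in this subsection is local, constants are absolute, and $p$ is large. Let $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$.

We first show that a few expanding stages let a regular vector field integrate a function $H(s,z)$ that oscillates rapidly in $z$. We then hide the objective in such a function. The first lemma uses random projection of a manifold, in the spirit of Baraniuk & Wakin (2009).

**Lemma A.5 (Encoder).** *There are $d_0\le Cp\log p$ and a smooth map $\mathcal E:\mathbb T^p\to\mathbb R^{d_0}$, with image $\mathcal M$, with the following properties. On the $c_0$-neighborhood of $\mathcal M$ there is a smooth map $\omega$ to $\mathbb T^p$ such that $\omega\circ\mathcal E=\mathrm{id}$ and $\mathcal E(\omega(y))$ is the nearest point of $\mathcal M$ to $y$. The map $\mathcal E$, and the first two derivatives of $\mathcal E$ and $\omega$, are bounded by $C_0$.*

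*Proof.* Let $\mathcal E_0(z)=\bigotimes_j2^{-1/2}(1,\cos z_j,\sin z_j)$. Then
$$\langle\mathcal E_0(z),\mathcal E_0(z')\rangle=\prod_j\cos^2\frac{z_j-z_j'}2=\mathbb E\,e^{i\langle\Xi,z-z'\rangle},$$
where the $\Xi_j$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Consequently $\|D^k\mathcal E_0[v_1,\dots,v_k]\|^2=\mathbb E\prod_i\langle\Xi,v_i\rangle^2$. This is at most $C$ for unit vectors and $k\le4$, and it equals $\|v_1\|^2/2$ for $k=1$. Also
$$\|\mathcal E_0(z)-\mathcal E_0(z')\|^2\ge2\big(1-e^{-\mathrm{dist}(z,z')^2/4}\big).$$

Let $\mathcal S$ consist of the values of $\mathcal E_0$, their differences, and the derivatives of order at most three applied to vectors in the unit ball. It is bounded, and its covering numbers at scale $t\le1$ are at most $(C\sqrt p/t)^{4p}$. By Dudley's inequality, $\mathbb E\sup_{x\in\mathcal S}|\langle g,x\rangle|\le C\sqrt{p\log p}$ for a standard Gaussian vector $g$.

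The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that a standard Gaussian matrix $\Gamma$ with $d_0$ rows satisfies
$$\mathbb E\sup_{x\in\mathcal S}\big|\|\Gamma x\|-\sqrt{d_0}\,\|x\|\big|\le C\,\mathbb E\sup_{x\in\mathcal S}|\langle g,x\rangle|.$$
So for $d_0=O(p\log p)$, some linear map changes all norms on $\mathcal S$ by at most any prescribed small constant. Let $\mathcal E$ be its composition with $\mathcal E_0$.

Then $\mathcal E$ and its first three derivatives are bounded, and $\|D\mathcal E\,v\|\ge\|v\|/2$. Moreover $\|\mathcal E(z)-\mathcal E(z')\|\ge c\min\{1,\mathrm{dist}(z,z')\}$. This follows from Taylor's theorem for close pairs and from norm preservation for the others.

If $y$ is within a small distance $c_0$ of $\mathcal M$, all minimizers of $\frac12\|y-\mathcal E(z)\|^2$ thus lie in one ball of radius $Cc_0$. On that ball the Hessian is at least $\frac18\mathrm{Id}$, so the minimizer $\omega(y)$ is unique. The implicit function theorem, applied to $D\mathcal E(z)^\top(\mathcal E(z)-y)=0$, gives smoothness and the derivative bounds. ∎

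**Lemma A.6 (Reduction).** *Let $I\ge2$ be an integer. Let $H:[0,1]\times\mathbb T^p\to\mathbb R$ be smooth, put $h=\int_0^1H(s,\cdot)\,ds$, and suppose*
$$|H|,\|\nabla h\|,\|\nabla^2h\|\le\sqrt I,\qquad|\partial_sH|\le I^{3/2},\qquad\|\nabla_zH\|,\|\nabla_z^2H\|,\|\partial_s\nabla_zH\|\le2^I.\tag{8}$$
*Then there is an instance with the regularity stated in Theorem 4.5, with $T=I+3$, $d=(I+1)d_0+1$ and $J(\phi)=I^{-2}h(\phi)$. Only $b$ depends on $H$, and each query to $b$ can be answered with one first-order query to $H$.*

*Proof.* **Step 1: An expanding map and a flat decoder.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[1,\infty)$. Define
$$F(y)=\psi\big(4\,\mathrm{dist}(y,\mathcal M)^2/c_0^2\big)\,\mathcal E(2\omega(y)),$$
extended by zero. This map and its first two derivatives are bounded.

For $Y=(Y_0,\dots,Y_I)$, let $\Delta_k=Y_k-F(Y_{k-1})$ and $\Delta=(\Delta_1,\dots,\Delta_I)$. With $c_1=\min\{c_0/8,1/(2C_0)\}$, put
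$$\chi(Y)=\psi\big(\mathrm{dist}(Y_0,\mathcal M)^2/c_1^2\big)\,\psi\big(I\|\Delta\|^2/c_1^2\big).$$
The first two derivatives of $Y\mapsto\Delta$ are bounded, so $\|\nabla\chi\|\le C\sqrt I$ and $\|\nabla^2\chi\|\le CI$. The support of $\chi$ lies in the open set
$$\Omega=\{\mathrm{dist}(Y_0,\mathcal M)<2c_1,\ \sqrt I\,\|\Delta\|<2c_1\}.$$

On $\Omega$, induction shows that each $Y_k$ is within $2c_1$ of $\mathcal M$. Thus $\omega_k=\omega(Y_k)$ is defined and satisfies
$$\omega_k=\omega\big(\mathcal E(2\omega_{k-1})+\Delta_k\big).\tag{9}$$
In particular, $\omega_k-2\omega_{k-1}$ has a unique lift $[\omega_k-2\omega_{k-1}]\in\mathbb R^p$ of norm below $1$, and this lift is smooth. Define
$$\mathcal D(Y)=\omega_0+\sum_{k=1}^I2^{-k}[\omega_k-2\omega_{k-1}]\in\mathbb T^p.$$
Its differential telescopes: $d\mathcal D=2^{-I}d\omega_I$. Its first two derivatives are therefore at most $C_02^{-I}$.

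**Step 2: The instance.** The state is $(Y,A)$ with $A\in\mathbb R$, and it starts at zero. On each interval only one block moves:

- On $(0,1]$, $\dot Y_0=\mathcal E(\phi)$.
- On $(k,k+1]$ for $1\le k\le I$, $\dot Y_k=F(Y_{k-1})$.
- On $(I+1,I+2]$, $\dot A=I^{-2}\chi(Y)H(s-I-1,\mathcal D(Y))$, taken to be zero outside $\Omega$.

Afterwards $b=0$. The only reward is $r_{I+2}=\varsigma(A)$, where $\varsigma$ is a fixed smooth Lipschitz function with $|\varsigma|\le1$ that is the identity on $[-\frac12,\frac12]$.

On the exact orbit, $Y_k=\mathcal E(2^k\phi)$, $\chi=1$ and $\mathcal D=\phi$. Hence $J=I^{-2}h$, and (A4) holds. The bounds on $b$ and its derivatives follow from (8) and the product rule, because every $z$-derivative of $H$ comes with a derivative of $\mathcal D$.

**Step 3: Bounded adjoints.** Start from an arbitrary state at an integer time $t\le I+1$. The final residual $\Delta_k$ equals the starting value of $Y_k-F(Y_{k-1})$ if $k<t$, and the starting value of $Y_k$ if $k\ge t$. So the final pair $(Y_0,\Delta)$ is a $C$-Lipschitz function of the starting state.

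Use $(Y_0,\Delta)$ as coordinates. The derivative of $z\mapsto\omega(\mathcal E(z)+\Delta_k)$ is $\mathrm{Id}+O(\|\Delta_k\|)$. Hence (9) gives
$$2^{-k}\|d\omega_k\|\le(1+C\|\Delta_k\|)\,2^{-(k-1)}\|d\omega_{k-1}\|+C2^{-k}.$$
On $\Omega$ we have $\sum_k\|\Delta_k\|\le2c_1$, so $\|d\mathcal D\|\le C$ in these coordinates. Also $\|d\chi\|\le C\sqrt I$. The increment $I^{-2}\chi\,h(\mathcal D)$ of $A$ is therefore globally $C$-Lipschitz. The case $t=I+2$ is immediate, and $\ell\equiv0$. This proves (A3). ∎

**The hard function.** It has four ingredients.

*Signal.* Let $q=\lfloor\sqrt p\rfloor$ and $\Psi(z)=\frac1p(\cos qz_j,\sin qz_j)_{j\le p}$. For $u\in\mathbb R^{2p}$, let $h_u(z)=\langle u,\Psi(z)\rangle$. Then
$$\|\Psi(z)\|^2=1/p,\qquad\|\Psi(z)-\Psi(z')\|\le\|z-z'\|_\infty,\qquad\nabla h_u(z)=\tfrac qp\,O_zu,$$
where $O_z$ has $p$ orthonormal rows. The function $h_u$ and its first two derivatives are bounded by $2\|u\|_\infty$.

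*Random partitions.* We use a smooth variant of the ordered random partitions of Calinescu et al. (2001). Put $\sigma=p^{-5}$ and $\delta=2\pi p^{-10}$. For $j=0,\dots,p$, grid $j$ divides $\mathbb T^p$ into cubes of side $\delta$, shifted by $j\delta/(p+1)$ in every coordinate.

Each coordinate of a point is closer than $\delta/(2p+2)$ to the walls of at most one grid. So every point is at least that far from all walls of some grid. Let $\varrho_j:\mathbb T^p\to[0,1]$ be a product of rescaled one-dimensional cutoffs that vanishes on the walls of grid $j$ and equals $1$ at that distance or more.

Give each cube $c$ an independent threshold $\vartheta_c\sim\mathrm{Unif}[\frac14,\frac12]$. Fix a smooth monotone step $\Theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $c$ in grid $j$, put
$$\beta_c=\mathbf 1_c\,\Theta\Big(\frac{\varrho_j-\vartheta_c}\sigma\Big),\qquad\kappa_c=\beta_c\prod_{c'\text{ in grids }0,\dots,j-1}(1-\beta_{c'}).$$
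The $\kappa_c$ form a smooth partition of unity. At most $p+1$ of them are nonzero near any point, and their first two derivatives are at most $p^C$.

At a point $z$, go through the cubes containing $z$ in grid order. The first with $\varrho_j(z)>\vartheta_c+\sigma$ is *terminal*. An earlier one is *grazed* if $\varrho_j(z)\in[\vartheta_c,\vartheta_c+\sigma]$. Terminal and grazed cubes are *active*. All other $\kappa_c$ vanish near $z$.

*Noise that integrates to zero.* Let $M$ be the power of two in $[p^{1/3},2p^{1/3})$. Orient the edges of the hypercube graph on $M$ vertices. For a function on edges, let $\mathrm{div}_i$ denote the net outflow at vertex $i$.

Take an independent partition for each edge $e$, and one more, indexed by $0$. Given coefficients $\zeta$, and writing $z_c$ for the center of $c$, put
$$Z_e=\sum_c\kappa_{e,c}\,\zeta_{e,c},\qquad\bar h=\sum_c\kappa_{0,c}\big(h_u(z_c)+\sigma\zeta_{0,c}\big).$$
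Let $\lambda_1,\dots,\lambda_M$ be a smooth partition of unity on $[0,1]$, made of periodic translates of one bump. Choose it so that $\int\lambda_i=1/M$, $|\lambda_i'|\le CM$, and each $s$ lies in at most two supports. Set
$$H^0(s,z)=\bar h(z)+\frac1M\sum_i\lambda_i(s)\,\mathrm{div}_iZ(z).$$
The divergences sum to zero, so $\int H^0ds=\bar h$.

*Hidden correction.* Divide $[0,1]$ into $p^2$ equal intervals and choose one uniformly. Let $\nu$ be a smooth bump supported in it, with $\int\nu=1$ and $|\nu|,|\nu'|\le Cp^4$. Define
$$H=H^0+\nu(s)\,(h_u-\bar h),\qquad\text{so that}\qquad\int_0^1H\,ds=h_u.$$

Draw all coordinates of $(u,\zeta)$ as independent standard Gaussians, clipped to $[-\tau,\tau]$ with $\tau=3\sqrt{\log p}$. Then $|h_u-\bar h|\le p^{-4}$, $|H|\le C\tau$ and $|\partial_sH|\le C\tau\log p$. The remaining derivatives of $H$ in (8) are at most $p^C$. Hence every realization satisfies (8) with $I=\lceil C_1\log p\rceil$, for a large constant $C_1$.

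**The ideal experiment.** Fix the random seed of an algorithm that makes $Q\ge1$ first-order queries to $H$. In the *ideal experiment*, it receives answers from $H^0$ with unclipped Gaussians.

A query $(s,z)$ *touches* the at most two vertices $i$ with $s\in\operatorname{supp}\lambda_i$. It *examines*, at $z$, partition $0$ and the partitions of the edges at those vertices. There are at most $Q'=Q(1+2\log_2M)$ examinations. We choose $c$ in Theorem 4.5 so that $Q'\le p^{4/3}/64$.

**Lemma A.7 (Few Active Cubes).** *In the ideal experiment, with probability $1-o(1)$, at most $2Q'$ distinct cubes are active over all examinations.*

*Proof.* Each examination has one terminal cube. It suffices to bound the probability that $Q'$ distinct cubes are grazed. Fix $(u,\zeta)$.

A *pattern* lists the terminal grid index of every examination. It also lists the examination and grid index at which each of the first $Q'$ distinct grazed cubes is first grazed. There are at most $(Q'(p+1)^2)^{Q'}$ patterns.

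Given a pattern, replay the interaction as follows. Read a threshold only when the pattern declares its cube newly grazed, and abort if it was read before. In each examination, use $\beta_c=1$ for the declared terminal cube. For earlier cubes, use the true $\beta_c$ if the threshold has been read, and $0$ otherwise. If the pattern is the true one, the replay agrees with the interaction up to the last listed grazing.

In the replay, the current query depends only on thresholds already read. So each declared grazing is genuine with conditional probability at most $4\sigma$. A union bound over patterns gives $(4\sigma Q'(p+1)^2)^{Q'}=o(1)$. ∎

*Proof of Theorem 4.5.* **Step 1: Passing to the ideal experiment.** The interval supporting $\nu$ is independent of the ideal interaction. It is hit with probability at most $2Q/p^2$.

Each coordinate of $\zeta$ is independent of the past until its partition is first examined at a point of its cube. At most $Q'(p+1)$ coordinates are reached in this way. The probability that one of them, or a coordinate of $u$, exceeds $\tau$ in absolute value is at most $2(Q'(p+1)+2p)p^{-9/2}$.

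With probability $1-o(1)$, the real and ideal experiments therefore have the same $u$, the same answers and the same output.

**Step 2: The posterior.** In the ideal experiment, condition on the thresholds and all answers. The answers are adaptively chosen linear functionals of the standard Gaussian vector $(u,\zeta)$. By successive conditioning, its posterior is Gaussian, with covariance equal to the projector onto the common kernel $\mathcal K$ of those functionals. The event of Lemma A.7 is determined by this conditioning, and we assume that it holds.

**Step 3: Perturbations that change no answer.** Join two queries if their $z$-arguments are within $\ell_\infty$-distance $\delta$, and call the connected components *clusters*. No cube contains queries from two clusters. Choose a query point $z_{\mathcal C}$ in each cluster $\mathcal C$.

Call a cluster *heavy* if it touches more than $M/2$ vertices, and *light* otherwise. There are at most $4Q/M\le p/4$ heavy clusters.

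In the hypercube, every set of at most $M/2$ vertices has at least as many boundary edges as vertices. By the max-flow min-cut theorem, each light cluster thus has an edge flow $f^{\mathcal C}$ with $|f_e^{\mathcal C}|\le1$ and $\mathrm{div}_if^{\mathcal C}=1$ at every vertex it touches. For heavy clusters put $f^{\mathcal C}=0$.

For $v\in\mathbb R^{2p}$, define a perturbation $\mathcal Lv$ of $\zeta$. On cubes active in an examination from $\mathcal C$, set
$$(\mathcal Lv)_{0,c}=\frac{h_v(z_{\mathcal C})-h_v(z_c)}\sigma,\qquad(\mathcal Lv)_{e,c}=-Mf_e^{\mathcal C}\,h_v(z_{\mathcal C}).$$
Set all other coordinates to zero.

Add $(v,\mathcal Lv)$ to $(u,\zeta)$. Near each query of $\mathcal C$, this changes $\bar h$ by the constant $h_v(z_{\mathcal C})$. If $\mathcal C$ is light, the second term of $H^0$ changes by the opposite constant. Hence $(v,\mathcal Lv)\in\mathcal K$ whenever $h_v(z_{\mathcal C})=0$ for every heavy cluster.

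The map $\mathcal L$ is linear. By Lemma A.7,
$$\|\mathcal L\|_F^2\le2Q'\,\frac{M^2}p+2Q'\Big(\frac{(Q+1)\delta}\sigma\Big)^2\le\frac p8+1\le\frac p4.$$
So at most $p/4$ of its singular values exceed $1$. There is therefore a subspace $\mathcal V\subseteq\mathbb R^{2p}$ of codimension at most $p/2$ on which $(v,\mathcal Lv)\in\mathcal K$ and $\|\mathcal Lv\|\le\|v\|$. For nonzero $v\in\mathcal V$, the posterior variance satisfies
$$\mathrm{Var}\langle v,u\rangle=\|P_{\mathcal K}(v,0)\|^2\ge\frac{\langle(v,0),(v,\mathcal Lv)\rangle^2}{\|(v,\mathcal Lv)\|^2}\ge\frac{\|v\|^2}2.$$

**Step 4: The gradient at the output.** The output $\hat\phi$ is fixed by the conditioning. The row space of $O_{\hat\phi}$ meets $\mathcal V$ in a subspace of dimension at least $p/2$. The projection of $u$ onto that subspace is Gaussian with covariance at least $\frac12\mathrm{Id}$. A Gaussian gives a centered ball the most mass when its mean is zero (Anderson's inequality). Therefore
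$$\mathbb P\big(\|O_{\hat\phi}u\|^2\le p/8\big)\le\mathbb P\big(\chi^2_{\lceil p/2\rceil}\le p/4\big)=o(1).$$
Together with Step 1 and Lemma A.7, this shows that in the real experiment
$$\|\nabla h_u(\hat\phi)\|\ge\frac q{\sqrt{8p}}\ge\frac14$$
with probability $1-o(1)$, uniformly over algorithms and seeds.

By averaging, some fixed $H$ makes this event occur with probability at least $3/4$ over the seed. Lemma A.6 turns that $H$ into an instance with $T=O(\log p)$ and $d=O(p\log^2p)$, on which the event gives $\|\nabla J(\hat\phi)\|\ge I^{-2}/4$. Idle intervals and unused coordinates cover larger $T$ and $d$. ∎
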